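\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{counterexample}{Counterexample}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dL}{\ensuremath{\mathsf{dL}}}
\newcommand{\FOL}{\ensuremath{\mathrm{FOL}_{\R}}}
\newcommand{\Keep}{\mathrm{Keep}}
\newcommand{\Near}{\mathrm{Near}}
\newcommand{\Cmp}{\mathrm{Cmp}}
\newcommand{\Nrm}{\mathrm{Nrm}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dom}{\,\&\,}

\title{Completeness and Incompleteness of Comparison Invariants\\ for Control Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

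\begin{document}
\maketitle

\begin{abstract}
Control invariance asks whether the inputs of a dynamical system can be chosen so that a given set is never left. This paper studies when \emph{comparison invariants}, which answer this question by an inequality on a Lie derivative, are complete in differential dynamic logic (\dL). The systems are polynomial, with a compact semialgebraic input set and an open semialgebraic domain. First, the comparison invariant rule of Panja and Platzer, which is unsound because it holds the input constant, is replaced by derived axioms for piecewise constant inputs and locally Lipschitz semialgebraic invariants. Next, these axioms are proved complete for invariance of closed semialgebraic sets up to an arbitrarily small tolerance, which is exact control invariance when the velocity sets are convex. They are also complete for exact control invariance of bounded open semialgebraic sets with Lipschitz boundary. Lastly, no sound effective calculus is complete for all open sets. Control invariance of a bounded set $h>0$, with $h$ a single polynomial, is $\Pi^0_2$-complete already for a point mass with bounded acceleration in a fixed, sufficiently large dimension.
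\end{abstract}

\section{Introduction}

A safety-critical control system must avoid unsafe states with the limited inputs at its disposal. The usual evidence that it can do so is a control invariant set, from each of whose states some input prevents the system from leaving. Control barrier functions \cite{Ames} describe such sets by inequalities. Since controllers are built on top of these sets, a verification method should accept only sets that are control invariant, and ideally all of them.

For polynomial differential equations without inputs, this ideal has been reached. Invariance of semialgebraic sets is decidable \cite{LZZ}, and \emph{differential dynamic logic} (\dL) proves every true instance \cite{PT}. For systems with inputs, Panja and Platzer \cite[Theorems 3 and 4]{PP} proposed \emph{comparison invariants}. Their scalar rule is
\begin{equation}\label{eq:old}
\frac{Q\vdash\exists u\,(U\wedge\dot h+\eta(h,\tau)\ge0)}
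{h\succcurlyeq0\vdash\exists u\,[x'=f(x,u),\tau'=1\dom Q]\,h\succcurlyeq0},
\end{equation}
where $\succcurlyeq$ is $\ge$ or $>$, and $\eta(\cdot,\tau)$ is locally Lipschitz, nondecreasing and zero at zero. They leave completeness for control invariance as future work.

This paper takes up that problem. The conclusion of \eqref{eq:old} has to be changed first, since it demands one input for the whole evolution and does not follow from the premise (Counterexample~\ref{cex:old}). We let the input switch and weaken the premise. The resulting axioms are complete for large classes of sets. We also show that the full analogue of the results for differential equations is false, even for linear dynamics.

\paragraph{Contributions.} All systems are polynomial, all sets are semialgebraic, the input set is compact and the domain is open.
\begin{enumerate}
\item We derive in \dL{} a comparison principle for piecewise constant inputs, and from it axioms for locally Lipschitz semialgebraic comparison invariants (Theorem~\ref{thm:ci}). They keep $h>0$ exactly and $h\ge0$ up to every positive tolerance. Sound scalar, vector and control barrier rules follow.
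\item For every nonempty closed set we derive an equivalence between control invariance up to tolerance and one comparison invariant condition (Theorem~\ref{thm:closed}). Thus \dL{} proves or refutes each instance. For convex velocity sets, the property is exact control invariance under measurable inputs.
\item We prove completeness for exact control invariance of bounded open sets with Lipschitz boundary, without convexity (Theorem~\ref{thm:open}).
\item We prove that control invariance of bounded sets $h>0$ is $\Pi^0_2$-complete for a fixed linear system. No sound effective calculus is complete for this problem, for closed sets with finitely many switches and no tolerance, or for the conclusion of \eqref{eq:old} (Theorem~\ref{thm:neg}).
\end{enumerate}

\section{Background: Differential Dynamic Logic}

We recall the part of \dL{} that is needed. Full accounts are in \cite{P12,PT,TP}.

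\subsection{Syntax and Semantics}

Terms are polynomials with rational coefficients. Formulas extend first-order real arithmetic (\FOL) by $[\alpha]\phi$ and $\dia{\alpha}\phi$, which say that $\phi$ holds after every run and after some run of $\alpha$. The hybrid programs we use are
\[
\alpha,\beta\ ::=\ x:=p\mid x:=*\mid\ ?D\mid x'=g(x)\dom D\mid\alpha;\beta\mid\alpha^* .
\]
Here $x:=*$ assigns an arbitrary value, $?D$ is a test, and $\alpha^*$ repeats $\alpha$ finitely often. A differential equation runs for any duration during which its domain $D$ holds. Variables without an equation stay constant.

We identify \FOL{} formulas with the sets they define, and call these sets \emph{semialgebraic}. A function is semialgebraic if its graph is. Statements about such functions, for example the Euclidean norm or the distance $d_S$ to a semialgebraic set $S$, abbreviate \FOL{} formulas.

\subsection{Proof Calculus}

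We use the sound calculus of \cite{P12,PT,TP} and add no axioms. Besides first-order and modal reasoning, the following facts are needed.
\begin{itemize}
\item[$\R$] Validity in \FOL{} is decidable, and valid \FOL{} formulas are provable.
\item[Inv] Every valid formula $J\to[x'=g(x)\dom D]J$ with $J,D\in\FOL$ is provable \cite{PT}.
\item[BDG] If $x$ does not occur in $k$, $D$, $\phi$ or $p$, then $[y'=k(y),x'=g(x,y)\dom D]\norm{x}^2\le p$ provably implies
$[y'=k(y)\dom D]\phi\leftrightarrow[y'=k(y),x'=g(x,y)\dom D]\phi$ \cite{TP}.
\item[Dom] A formula that holds throughout an evolution may be added to its domain, the domain holds at the end, and the domain in a diamond may be weakened (axioms DC, DW, DMP).
\item[Loop] Loop induction is available, as is convergence: if $v$ does not occur in $\alpha$, then a proof of $v>0\wedge\varphi(v)\to\dia{\alpha}\varphi(v-1)$ gives one of $\exists v\,\varphi(v)\to\dia{\alpha^*}\exists v{\le}0\,\varphi(v)$.
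\end{itemize}

\subsection{Control Systems in \dL}

Throughout, $x'=f(x,u)$ is polynomial, the input set $U$ is nonempty, compact and semialgebraic, and the state domain $Q$ is open and semialgebraic. We write $F(x)$ for the convex hull of the \emph{velocity set} $f(x,U)$. For $R\ge1$ put
\[
K_R\equiv\norm{x}\le R\wedge\forall y\,(\norm{y-x}<1/R\to Q(y)).
\]
These sets are compact, and every compact subset of $Q$ lies in one of them. Every point within distance $1/(2R)$ of $K_R$ lies in $K_{2R}$.

For a semialgebraic set $D$ of states, let
\[
\alpha_D\equiv u:=*;\ ?U;\ \{x'=f(x,u),\tau'=1\dom D\}.
\]
The runs of $\alpha_D^*$ from a state in $D$ are the solutions in $D$ whose input has finitely many constant pieces. The clock $\tau$ occurs in none of $f,U,Q,D$. Time-dependent data are modeled by a further clock among the variables $x$.

\section{Comparison Principle}

From now on $h$ is a locally Lipschitz semialgebraic function on the whole state space. Its \emph{Lie derivative} in direction $v$ is
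\[
\Lie_vh(x)=\lim_{t\downarrow0}\frac{h(x+tv)-h(x)}{t}.
\]
The limit exists because the quotient is bounded and semialgebraic in $t$, hence monotone near $0$. It is definable in \FOL. For polynomial $h$ and $v=f(x,u)$ it is the usual $\dot h$.

A comparison principle bounds $h$ from below by the solution of a simpler equation, here $z'=-\mu$. With inputs, the derivative bound is known only for one velocity at each state, and that velocity may depend discontinuously on the state. The next lemma turns this information into a run.

\begin{lemma}[Control Comparison Principle]\label{lem:ccp}
Let $\mathrm{Hyp}$ be the \FOL{} formula stating that
\begin{enumerate}
\item $R,L\ge1$, $\mu>0$, $0<4L\Delta\le1$ and $\mu\Delta<b-a$;
\item $f(\cdot,u)$ is $L$-Lipschitz on $\norm{x}\le2R$ for every $u\in U$;
\item every $x\in K_{2R}$ with $a\le h(x)\le b$ has some $v\in F(x)$ with $\Lie_vh(x)>-\mu$;
\item every $x\in K_{2R}$ with $h(x)\ge a$ lies in $D$.
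\end{enumerate}
The following axiom is derivable in \dL.
\[
\mathrm{CCP}\qquad \mathrm{Hyp}\wedge h\ge b\wedge\tau=\tau_0\to\dia{\alpha_D^*}\bigl(\neg K_R\vee(h\ge a\wedge\tau=\tau_0+\Delta)\bigr)
\]
\end{lemma}
\begin{proof}[Proof (Sketch)]
Each input is chosen at a nearest point of the set $\{(y,s):s\ge0,\ h(y)\ge b-\mu s\}$, as in the extremal aiming of Krasovskii and Subbotin \cite{KS}. On a short horizon the squared distance to this set has a linear bound, which serves as a semialgebraic loop invariant. See Appendix~\ref{app:ci}.
\end{proof}

\section{Control Invariance}

\begin{definition}[Control Invariance]\label{def:inv}
A set $S$ is \emph{control invariant} if from every state in $S\cap Q$ some measurable input $u:[0,\infty)\to U$ keeps the solution in $S$ throughout its maximal interval of existence in $Q$.
\end{definition}

Quantifying over $u$ in front of a box expresses a much stronger property.

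\begin{counterexample}\label{cex:old}
Consider $x_1'=x_2,\ x_2'=u$ with $U=[-2,2]$. Put $V=x_1^2+x_1x_2+x_2^2$, $h=1-V$, $Q\equiv V<3$ and $\eta(h,\tau)=h$. Since $\frac34(x_1+x_2)^2\le V$, the input $u=-x_1-x_2$ is admissible on $Q$. It gives $\dot V=-V$, so $\dot h+h=1$ and the premise of \eqref{eq:old} holds. However, the solution from $(0,\frac12)$ is unbounded for every constant $u\in\R$. It therefore reaches $V=2$ without leaving $Q$. The conclusion of \eqref{eq:old} fails for both $\ge$ and $>$.
\end{counterexample}

We instead ask for runs of $\alpha_S^*$ that last arbitrarily long, unless they leave arbitrarily large compact subsets of $Q$. With $G_R\equiv\tau\ge R\vee\neg K_R$ and $S^\varepsilon\equiv\exists y\,(S(y)\wedge\norm{x-y}<\varepsilon)$, define
\begin{align*}
\Keep(S)&\equiv\forall R{\ge}1\,\forall x\,\forall\tau\,\bigl(S\wedge\tau=0\to\dia{\alpha_S^*}G_R\bigr),\\
\Near(S)&\equiv\forall\varepsilon{>}0\,\forall R{\ge}1\,\forall x\,\forall\tau\,\bigl(S\wedge\tau=0\to\dia{\alpha_{S^\varepsilon}^*}G_R\bigr).
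\end{align*}
Runs are finite, so neither formula can be satisfied by switching infinitely fast. No common sampling period for all runs is required.

\begin{lemma}[Adequacy]\label{lem:adequate}
An open semialgebraic set $S$ is control invariant if and only if $\Keep(S)$ is valid. If a closed semialgebraic set $S$ is control invariant, then $\Near(S)$ is valid.
\end{lemma}
\begin{proof}[Proof (Sketch)]
Approximate inputs by step functions in one direction, and concatenate runs in the other. See Appendix~\ref{app:ci}.
\end{proof}

The tolerance matters for closed sets. The unit circle is control invariant for $x'=u$ with $\norm{u}=1$ in the plane, but every constant input leaves it at once.

\subsection{Comparison Invariants}

The comparison inequality is needed only in a thin band on one side of $h=0$, and the comparison function $\lambda|h|$ suffices there.

\begin{definition}[Comparison Invariant]\label{def:cmp}
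Let $Z_>\equiv0<h\le\rho$ and $Z_\ge\equiv-\rho\le h<0$. The function $h$ is a \emph{comparison invariant} for $h\succcurlyeq0$ if the following \FOL{} sentence is true:
\[
\Cmp_\succcurlyeq(h)\equiv\forall R{\ge}1\,\exists\lambda{>}0\,\exists\rho{>}0\,\forall x\,\bigl(K_R\wedge Z_\succcurlyeq\to\exists v{\in}F(x)\ \Lie_vh+\lambda|h|\ge0\bigr).
\]
\end{definition}

\begin{theorem}[Comparison Invariants]\label{thm:ci}
For every locally Lipschitz semialgebraic $h$, the following axioms are derivable in \dL.
\begin{align*}
\mathrm{CI}_>\qquad&\Cmp_>(h)\to\Keep(h>0)\\
\mathrm{CI}_\ge\qquad&\Cmp_\ge(h)\to\Near(h\ge0)
\end{align*}
\end{theorem}
\begin{proof}[Proof (Sketch)]
Axiom CCP advances time by an amount that does not depend on the level of $h$. In doing so it halves a positive lower bound or doubles a negative one. An induction inside \dL{} repeats this until time $R$. See Appendix~\ref{app:ci}.
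\end{proof}

\subsection{Completeness}

For a nonempty closed set $S$, the classical proximal normal condition \cite{CLSW} is the \FOL{} sentence
\[
\Nrm(S)\equiv\forall y{\in}S\cap Q\ \forall p\,\bigl(d_S(y+p)=\norm{p}\to\exists u{\in}U\ p\cdot f(y,u)\le0\bigr).
\]

\begin{theorem}[Completeness for Closed Sets]\label{thm:closed}
For every nonempty closed semialgebraic set $S$, \dL{} derives
\[
\Near(S)\leftrightarrow\Cmp_\ge(-d_S)\qquad\text{and}\qquad\Near(S)\leftrightarrow\Nrm(S).
\]
In particular, \dL{} proves either $\Near(S)$ or its negation. If all velocity sets are convex, these formulas are valid exactly when $S$ is control invariant.
\end{theorem}
\begin{proof}[Proof (Sketch)]
Arithmetic and $\mathrm{CI}_\ge$ give $\Nrm(S)\to\Cmp_\ge(-d_S)\to\Near(S)$. If $\Nrm(S)$ fails at $y$, all runs from $y$ are confined to a cone that leads out of $S^\varepsilon$. This cone is a loop invariant. See Appendix~\ref{app:complete}.
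\end{proof}

The set may be unbounded, have empty interior or have a singular boundary. The convexity hypothesis covers all control-affine systems with convex $U$. Completeness does depend on admitting nonsmooth invariants.

\begin{counterexample}
For $x_1'=1,\ x_2'=u$ with $U=[-1,1]$ and $Q\equiv\mathit{true}$, the set $S\equiv x_1\le|x_2|$ is control invariant, using $u=1$ or $u=-1$. Suppose that $S=\{h\ge0\}$ for a $C^1$ comparison invariant $h$. The function $m(s)=\min_{|r|\le s}h(s,r)$ is locally Lipschitz, with $m(0)=0$ and $m(s)<0$ for $s>0$. A minimizer has $|r|<s$, so $\partial_2h=0$ there. For almost all small $s>0$ we obtain $m'(s)=\partial_1h(s,r)\ge\lambda m(s)$. This forces $m\ge0$ near $0$, a contradiction.
\end{counterexample}

An open set has \emph{Lipschitz boundary} if near each boundary point it is, in suitable orthogonal coordinates, the strict epigraph of a Lipschitz function. Bounded convex open sets are examples, as are sets $p>0$ for polynomials $p$ with regular value $0$.

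\begin{theorem}[Completeness for Lipschitz Open Sets]\label{thm:open}
For a nonempty bounded open semialgebraic set $S$ with Lipschitz boundary, the following are equivalent, and hence decidable.
\begin{enumerate}
\item $S$ is control invariant.
\item $\Nrm(\overline S)$ is true.
\item $S=\{h>0\}$ for a Lipschitz semialgebraic $h$ that satisfies $\Cmp_>(h)$.
\item \dL{} proves $\Keep(S)$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof (Sketch)]
Push $\overline S$ into $S$ along a polynomial vector field, and let $h$ measure the depth of the push. Pushing by $c$ changes tangent velocities by $O(c)$, which gives a linear comparison function. See Appendix~\ref{app:complete}.
\end{proof}

\subsection{Incompleteness}

It is natural to ask for completeness without the boundary hypothesis of Theorem~\ref{thm:open}, without the tolerance of Theorem~\ref{thm:closed}, or for the constant inputs of \eqref{eq:old}. None of these is possible, whatever sound axioms are used, as long as proofs can be enumerated.

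\begin{theorem}[Incompleteness]\label{thm:neg}
Let $Q\equiv\mathit{true}$.
\begin{enumerate}
\item[(a)] There are $n$ and $d$ with the following property. For the point mass $x_1'=x_2,\ x_2'=u$ with $x_1,x_2,u\in\R^n$ and $\norm{u}\le1$, the set of integer polynomials $h(x_1,x_2)$ of degree at most $d$ for which $\{h>0\}$ is bounded and control invariant is $\Pi^0_2$-complete.
\item[(b)] There is a fixed polynomial system, with a compact nonconvex input set, for which validity of $\Keep(S)$ for compact semialgebraic $S$ is $\Pi^0_2$-hard.
\item[(c)] Given $f$ and a coordinate $y$ of $x$, validity of $y\succcurlyeq0\to\exists u\,[x'=f(x,u)]\,y\succcurlyeq0$ is $\Pi^0_1$-hard. This holds for both choices of $\succcurlyeq$, and whether $u$ ranges over $\R$ or over $[0,1]$.
\end{enumerate}
In each case the true instances are not recursively enumerable, so no sound effective calculus proves all of them.
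\end{theorem}
\begin{proof}[Proof (Sketch)]
For (a), we build strict differential inequalities whose solutions must pass a gate in finite time. Passing requires an integer solution of a Diophantine equation whose parameter is stored in the state. Oscillators certify integrality, and a resettable error bound allows a fresh attempt from any state. We merge the inequalities into one and realize it in ratios of the coordinates of a point mass. Near the origin, bounded acceleration moves these ratios as fast as needed. Part (b) follows from (a), and (c) reuses the integrality test. See Appendix~\ref{app:neg}.
\end{proof}

For the system in (a), the two choices of $\succcurlyeq$ thus behave very differently. Control invariance of $h\ge0$ is decided by a proof in \dL, while that of $h>0$ is undecidable. Since $\Cmp_>$ is decidable, it also follows that some bounded control invariant set $h>0$ has no locally Lipschitz semialgebraic comparison invariant.

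\section{Special Instances}

\subsection{Scalar and Vector Comparison Invariants}

Vector inequalities are read componentwise, and $\mathbf 1=(1,\dots,1)$.

\begin{corollary}[Vector Comparison Invariants]\label{cor:vec}
Let $\mathbf h=(h_1,\dots,h_k)$ be polynomials. Let $\boldsymbol\eta(z,x)$ be Lipschitz in $z$ uniformly on compact sets, with $\eta_i(z,x)\le0$ whenever $z\ge0$ and $z_i=0$. If
\[
Q\to\exists u\,\bigl(U\wedge\dot{\mathbf h}+\boldsymbol\eta(\mathbf h,x)\ge0\bigr)
\]
holds in all states, then \dL{} proves $\Keep(\mathbf h>0)$ and $\Near(\mathbf h\ge0)$.
\end{corollary}
\begin{proof}
Put $h=\min_ih_i$ and fix $R$. If $h_i(x)=h(x)$, then $\tilde z=\mathbf h(x)-h(x)\mathbf 1$ satisfies $\tilde z\ge0$ and $\tilde z_i=0$. Hence $\eta_i(\mathbf h,x)\le\eta_i(\tilde z,x)+\lambda|h|\le\lambda|h|$, with one constant $\lambda$ for all $x\in K_R$. The derivative $\Lie_{f(x,u)}h$ is the minimum of $\dot h_i$ over these indices. So $\Cmp_>(h)$ and $\Cmp_\ge(h)$ are true, and provable by $\R$. Apply Theorem~\ref{thm:ci}.
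\end{proof}

For $k=1$ and open $Q$, this covers the premise of \eqref{eq:old} without monotonicity of $\eta$. For $k>1$, the sign condition cannot be replaced by the monotonicity assumed in \cite[Theorem 4]{PP}. For instance, $x_1'=-x_2,\ x_2'=0$ leaves the positive quadrant, although $\dot{\mathbf h}+\boldsymbol\eta(\mathbf h)=0$ for $\mathbf h=x$ and $\boldsymbol\eta(z)=(z_2,0)$.

\subsection{Control Barrier Functions and Darboux Invariants}

Take $k=1$ in Corollary~\ref{cor:vec}. A locally Lipschitz, strictly increasing $\eta(z)$ with $\eta(0)=0$ gives a sound rule for polynomial control barrier functions on $Q$. The choice $\eta=-g(x)z$ with polynomial $g$ gives the Darboux condition $\dot h\ge gh$, and $\eta=0$ gives differential invariants. None of these rules assumes a continuous feedback or a regular boundary.

\section{Related Work}

\emph{Invariance in Dynamical Systems.}
Liu, Zhan and Zhao \cite{LZZ} decide semialgebraic invariance without inputs. Comparison systems underlie the vector barrier certificates of Sogokon \emph{et al.} \cite{SGTP} and the minimal barrier functions of Konda \emph{et al.} \cite{KAC}, which already dispense with monotonicity. C\^arj\u a, Necula and Vrabie \cite{CNV} characterize invariance for differential equations by a comparison inequality on the distance function.

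\emph{Control Invariance.}
The geometry behind Theorem~\ref{thm:closed} is classical \cite{KS,CLSW}. In particular, decidability for closed sets and convex velocity sets follows from the viability theorem and quantifier elimination. Our contribution there is the derivation of both implications inside \dL. Inner approximations of sets with Lipschitz boundary, the idea behind Theorem~\ref{thm:open}, are studied by Clarke, Ledyaev and Stern \cite{CLS}. Nonsmooth barrier functions appear in \cite{GCE}, safety up to a tolerance under sampling in \cite{Taylor}, and converse theorems under a locally Lipschitz safe feedback in \cite{MC}.

\emph{Deductive Verification.}
The closest work is \cite{PP}. Complete axiomatizations of invariance without inputs are due to Platzer and Tan \cite{PT} and, recently, Panja and Platzer \cite{PP2}. Differential game invariants \cite{P17} give sufficient conditions in the presence of inputs. Completeness is also known for robust bounded-horizon safety \cite{PQ} and robust reachability \cite{AP}. The formulas here quantify over all horizons and over initial states that may lie on, or arbitrarily close to, the boundary. Our use of Euler steps follows \cite{P12}, and our use of BDG for existence of solutions follows \cite{TP}.

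\emph{Undecidability.}
Detecting integers by trigonometric functions goes back to Richardson \cite{Rich}. Korda \cite{Korda} proves that Lyapunov stability of polynomial vector fields is undecidable. His proof uses projective coordinates and a restart mechanism, and both have counterparts in ours. Theorem~\ref{thm:neg}(a) concerns a fixed linear system, and a property that is decidable in the absence of inputs. Part (b) uses the familiar two-tank Zeno system \cite{JELS}. For polytopes given by inequalities in discrete time, verifying control invariance is coNP-complete \cite{VH}.

\section{Conclusion}

For polynomial systems with compact input sets and open domains, comparison invariants become sound once inputs may switch. With Lipschitz semialgebraic invariants, they are complete for closed sets up to tolerance and for bounded open sets with Lipschitz boundary. For general open sets, no sound effective calculus is complete. We have not determined the least dimension in which this happens. Completeness for domains that are not open, and for a sampling period common to all states, also remains to be studied.

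\appendix

\section{Derived Axioms and Rules}

In the derivations, \emph{choosing} constants means cutting in, by $\R$, the valid \FOL{} formula that asserts their existence, and naming them by fresh variables. Facts about variables that a program does not change are carried through its modalities. Runs are joined by monotonicity and the standard theorems $\phi\to\dia{\alpha^*}\phi$, $\dia{\alpha}\dia{\alpha^*}\phi\to\dia{\alpha^*}\phi$ and $\dia{\alpha^*}\dia{\alpha^*}\phi\to\dia{\alpha^*}\phi$. Analytic arguments serve only to check that the formulas passed to $\R$ and Inv are valid.

\begin{lemma}\label{lem:rules}
\emph{(Ind)} For every \dL{} formula $\psi(k)$ whose programs do not change $k$, \dL{} proves
\[
\forall k{\le}0\,\psi(k)\wedge\forall k\,(\psi(k)\to\psi(k+1))\to\forall k\,\psi(k).
\]
\emph{(Step)} Let $J\in\FOL$. If $J\to[x'=f,\tau'=1\dom\tau\le T]J$ and $J\to D\wedge\norm{x}^2\le4R^2\wedge\tau\le T$ are valid, then \dL{} proves $J\to\dia{x'=f,\tau'=1\dom D}(J\wedge\tau=T)$.
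\end{lemma}
\begin{proof}
(Ind) From the second assumption, loop induction gives $\neg\psi(k)\to[(k:=k-1)^*]\neg\psi(k)$. Convergence with $\varphi(v)\equiv k\le v$ gives $\dia{(k:=k-1)^*}k\le0$. So $\neg\psi(k)$ contradicts the first assumption.

(Step) Assume $J$. By Inv, $J$ holds throughout $x'=f,\tau'=1\dom\tau\le T$, and so does $\norm{x}^2\le4R^2$. Solving the clock gives $\dia{\tau'=1\dom\tau\le T}\tau=T$. Axiom BDG, with ghost $x$ and $\phi\equiv\tau\ne T$, turns this into $\dia{x'=f,\tau'=1\dom\tau\le T}\tau=T$. By Dom, add $J$ to the domain, then to the postcondition, and weaken the domain to $D$.
\end{proof}

\section{Proofs}

\subsection{Comparison Principle and Comparison Invariants}\label{app:ci}

\begin{proof}[Proof (Lemma~\ref{lem:ccp})]
Assume Hyp and write $g=(f,1)$. Choose $M\ge1$ bounding $\norm{g}$ on $\{\norm{x}\le2R\}\times U$, and a Lipschitz constant $\ell$ of $h$ on that ball. Then choose $\sigma,\delta>0$ with
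\begin{gather*}
\sigma\le\frac1{4R},\qquad(\mu+\ell)\sigma\le b-a-\mu\Delta,\\
\delta\le\Delta,\qquad2M\delta\le\sigma,\qquad(2\sigma LM+4M^2)\delta\le\frac{\sigma^2}{2\Delta}.
\end{gather*}
Let $W=\{(y,r):r\ge0,\ h(y)\ge b-\mu r\}$. This set is closed, and nonempty because $h\ge b$ initially. With $s=\tau-\tau_0$, put
\[
I\equiv0\le s\le\Delta\wedge d_W(x,s)^2\le\sigma^2s/\Delta\wedge h\ge a.
\]
The initial state satisfies $I$.

\emph{Choice of the input.} Let $X_0=(x_0,s_0)$ satisfy $I$, with $x_0\in K_R$. Let $Y=(y,r)$ be a nearest point of $W$. Then $\norm{X_0-Y}\le\sigma$, so $y\in K_{2R}$ and $0\le r\le\Delta+\sigma$.

There is $v\in F(y)$ with $Y+t(v,1)\in W$ for all small $t>0$. If $h(y)>b-\mu r$, any $v$ will do. Otherwise $h(y)=b-\mu r\in[a,b]$, and item 3 of Hyp supplies $v$. As $Y$ is nearest, $(X_0-Y)\cdot(v,1)\le0$. Since $v$ is a convex combination of velocities, some $u\in U$ has $(X_0-Y)\cdot g(y,u)\le0$. Hence
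\begin{equation}\label{eq:aim}
(X_0-Y)\cdot g(x_0,u)\le L\sigma^2 .
\end{equation}
The existence of such $Y$ and $u$ is an \FOL{} statement, so it is proved by $\R$.

\emph{One step.} Let $T=\tau_0+\min(s_0+\delta,\Delta)$, $t=s-s_0$ and $e=x-x_0-tf(x_0,u)$. Let $J$ be the conjunction of all the above facts about the constants with
\[
t\ge0\wedge\tau\le T\wedge\norm{e}\le LMt^2 .
\]
Assume $J$. Since $Lt\le1$, we have $\norm{e}\le Mt$ and $\norm{x-x_0}\le2Mt\le\sigma$. In particular $x\in K_{2R}$ and $\norm{x}<2R$. Expanding the square and using \eqref{eq:aim} gives
\[
\norm{(x,s)-Y}^2\le\frac{\sigma^2s_0}{\Delta}+2L\sigma^2t+(2\sigma LM+4M^2)t^2\le\frac{\sigma^2s}{\Delta}.
\]
Therefore $h(x)\ge h(y)-\ell\sigma\ge b-\mu(\Delta+\sigma)-\ell\sigma\ge a$. So $J$ implies $I$, and by item 4 it implies $D$.

Next, $J$ is invariant for $x'=f,\tau'=1\dom\tau\le T$. While $\norm{x}\le2R$, a solution starting in $J$ satisfies $\norm{e'}\le L(Mt+\norm{e})$. The bound $\bar e=LMt^2$ satisfies $\bar e'\ge L(Mt+\bar e)$, because $Lt\le1$. By Gr\"onwall's inequality, $\norm{e}\le\bar e$ persists. As $J$ implies $\norm{x}<2R$, the solution never reaches the boundary of the ball.

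Formula $J$ holds at $(x,s)=X_0$. Use the chosen $u$ as the witness for $u:=*;?U$ and apply Step. This proves
\begin{equation}\label{eq:step}
I\wedge K_R\wedge s=s_0\to\dia{\alpha_D}\bigl(I\wedge s=\min(s_0+\delta,\Delta)\bigr).
\end{equation}

\emph{Iteration.} Let $\phi$ be the postcondition of CCP, and put
\[
\psi(k)\equiv\forall x\,\forall\tau\,\bigl(I\wedge\Delta-s\le k\delta\to\dia{\alpha_D^*}\phi\bigr).
\]
For $k\le0$ the antecedent implies $\phi$. Assume $\psi(k)$ and the antecedent of $\psi(k+1)$. Outside $K_R$, formula $\phi$ holds already. Inside $K_R$, \eqref{eq:step} leads to a state that satisfies $\phi$ or the antecedent of $\psi(k)$. So Ind gives $\psi(\Delta/\delta)$, and CCP follows.
\end{proof}

\begin{proof}[Proof (Lemma~\ref{lem:adequate})]
Let $S$ be control invariant. Put $D=S$ if $S$ is open, and $D=S^\varepsilon$ for the claim about closed sets. Outside $K_R$ the empty run satisfies $G_R$. From a state in $S\cap K_R$, the solution of Definition~\ref{def:inv} satisfies $G_R$ at some time $T$, since a solution that stays in $K_R$ exists forever. Its trace on $[0,T]$ is a compact subset of the open set $D$. Approximate the input in $L^1$ by $U$-valued step functions. The solutions converge uniformly, and $\neg K_R$ is open, so a close approximation is a run of $\alpha_D^*$ that ends in $G_R$.

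Conversely, let $\Keep(S)$ be valid and start in $S\cap Q$. For $j=1,2,\dots$, take a run for $R=j$ from the current state. Use the empty run if that state is outside $K_j$. If the run leaves $K_j$, cut it at a point outside $K_j$ before it leaves $K_{2j}$. The concatenation stays in $S\cap Q$. If its duration is finite, all but finitely many runs end outside $K_j$. The solution then leaves every compact subset of $Q$. In either case it is maximal in $Q$.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:ci})]
Fix $R\ge1$. Choose $\lambda,\rho$ from $\Cmp_\succcurlyeq(h)$ at radius $2R$, and $L\ge1$ as in item 2 of Hyp. Put $\Delta=\min(1/(4L),1/(8\lambda))$.

($\mathrm{CI}_>$) Let $D\equiv h>0$. For $0<b\le\rho$, rule $\R$ proves Hyp with $a=b/2$ and $\mu=2\lambda b$, since $\mu\Delta\le b/4$. Put
\[
\psi(k)\equiv\forall x\,\forall\tau\,\bigl(h>0\wedge R-\tau\le k\Delta\to\dia{\alpha_D^*}G_R\bigr).
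\]
For $k\le0$ the empty run suffices. From the antecedent of $\psi(k+1)$, axiom CCP with $b=\min(h(x),\rho)$ leads to $\neg K_R$ or to the antecedent of $\psi(k)$. So Ind gives $\psi(R/\Delta)$, which yields $\Keep(h>0)$.

($\mathrm{CI}_\ge$) Fix $\varepsilon>0$, and let $S\equiv h\ge0$ and $D=S^\varepsilon$. The function $h$ is negative on the compact set $K_{2R}\setminus D$. Decrease $\rho$ so that $K_{2R}\wedge h\ge-\rho$ implies $D$. For $0<c\le\rho$, rule $\R$ proves Hyp with $a=-c$, $b=-c/2$ and $\mu=2\lambda c$. Put
\[
\psi(k)\equiv\exists c\,\Bigl(0<c\le\rho\wedge\forall x\,\forall\tau\,\bigl(h\ge-c\wedge R-\tau\le k\Delta\to\dia{\alpha_D^*}G_R\bigr)\Bigr).
\]
For $k\le0$ take $c=\rho$. If $c$ witnesses $\psi(k)$, then CCP shows that $c/2$ witnesses $\psi(k+1)$. So Ind gives $\psi(R/\Delta)$, which yields $\Near(S)$.
\end{proof}

\subsection{Completeness}\label{app:complete}

A vector $v$ is \emph{tangent} to $S$ at $y$ if there are $t_j\downarrow0$ and $y_j\in S$ with $y_j=y+t_jv+o(t_j)$. We use the viability theorem in the following form.

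\begin{lemma}[{Viability \cite[Theorem 4.2.10]{CLSW}}]\label{lem:viab}
For nonempty closed $S$, the following are equivalent:
\emph{(i)} $\Nrm(S)$;
\emph{(ii)} at each $y\in S\cap Q$, some $v\in F(y)$ is tangent to $S$;
\emph{(iii)} from each point of $S\cap Q$, some solution of $x'\in F(x)$ that is maximal in $Q$ stays in $S$.
\end{lemma}

The cited theorem has $Q\equiv\mathit{true}$ and an upper semicontinuous right-hand side with nonempty compact convex values and linear growth. To obtain this form, apply it to $\chi F$, where
\[
\chi(x)=\frac{\min(1,d_{\neg Q}(x))}{1+\max_{u\in U}\norm{f(x,u)}}.
\]
Outside $Q$ the three conditions for $\chi F$ are trivial. On $Q$ the factor is positive, so (i) and (ii) are unchanged. Solutions for $\chi F$ from $Q$ stay in a compact subset of $Q$ on bounded time intervals, so the global ones are exactly the time changes of the maximal solutions in (iii).

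\begin{proof}[Proof (Theorem~\ref{thm:closed})]
Assume $\Nrm(S)$. Let $x\in K_R$ with $0<d_S(x)\le1/(2R)$, and let $y\in S$ be nearest to $x$. Then $y\in K_{2R}$, so some $u\in U$ has $(x-y)\cdot f(y,u)\le0$. For $v=f(x,u)$, the inequality $d_S(x+tv)\le\norm{x+tv-y}$ gives
\[
\Lie_v(-d_S)(x)\ge-\frac{(x-y)\cdot v}{\norm{x-y}}\ge-L\,d_S(x),
\]
with $L$ as in Hyp. Thus $\R$ proves $\Nrm(S)\to\Cmp_\ge(-d_S)$, and $\mathrm{CI}_\ge$ proves $\Cmp_\ge(-d_S)\to\Near(S)$.

It remains to derive $\neg\Nrm(S)\to\neg\Near(S)$. Choose $y\in S\cap Q$ and $p$ such that $d_S(y+p)=\norm{p}$ and $p\cdot f(y,u)>0$ for all $u\in U$. By compactness, choose $r,\kappa,M>0$ and $R\ge1$ such that the closed $r$-ball around $y$ lies in $K_R$, and on this ball $p\cdot f\ge\kappa$ and $\norm{f}\le M$ for all $u\in U$. Choose $0<T<1$ with $MT<r$ and $M^2T\le\kappa$. Put $\varepsilon=\kappa T/(2\norm{p})$ and
\[
C\equiv0\le\tau\le T\wedge\norm{x-y}\le M\tau\wedge p\cdot(x-y)\ge\kappa\tau .
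\]
If $C$ holds with $\tau=T$, then $\norm{x-y-p}^2\le\norm{p}^2-\kappa T$, and so
\begin{equation}\label{eq:out}
d_S(x)\ge\norm{p}-\norm{x-y-p}\ge\varepsilon .
\end{equation}
For any $u\in U$, a solution starting in $C$ stays in the ball and in $C$ until $\tau=T$. By \eqref{eq:out}, it cannot reach that time within the domain $S^\varepsilon$. Hence $C$, together with $U$ and the facts about the constants, is an invariant of $x'=f,\tau'=1\dom S^\varepsilon$. Now Inv and loop induction prove $C\to[\alpha^*_{S^\varepsilon}]C$. Formula $C$ holds at $x=y$, $\tau=0$, and it implies $\neg G_R$. This refutes $\Near(S)$.

Both equivalences follow, and $\R$ proves or refutes the sentence $\Nrm(S)$. Control invariance implies $\Near(S)$ by Lemma~\ref{lem:adequate}. If the velocity sets are convex, then $F(x)=f(x,U)$. In that case Lemma~\ref{lem:viab} and Filippov's measurable selection lemma show that $\Nrm(S)$ implies control invariance.
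\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:open})]
Theorem~\ref{thm:ci} gives $3\Rightarrow4$. Soundness and Lemma~\ref{lem:adequate} give $4\Rightarrow1$.

($1\Rightarrow2$) Suppose that $\Nrm(\overline S)$ fails, and take the constants of the preceding proof for $\overline S$. Start at $x_0\in S$ with $\norm{x_0-y}<\min(\varepsilon,r-MT)$. Under any input the solution stays in the $r$-ball until time $T$, and the point $x(T)-x_0+y$ satisfies $C$ with $\tau=T$. By \eqref{eq:out}, $x(T)\notin\overline S$.

($2\Rightarrow3$) We first find a rational $\gamma>0$ and a polynomial vector field $V$ over $\mathbb Q$ such that
\begin{equation}\label{eq:in}
y+c\,(V(y)+w)\in S\qquad\text{for }y\in\overline S,\ 0<c\le1,\ \norm{w}<2\gamma .
\end{equation}
By the boundary hypothesis, each point of $\overline S$ is the center of a ball $B_j$ for which there are $V_j$ and $\gamma_j>0$ with $y+c(V_j+w)\in S$ whenever $y\in\overline S\cap B_j$, $0<c<\gamma_j$ and $\norm{w}<\gamma_j$. Cover $\overline S$ by finitely many of the concentric balls of half the radius, and take a subordinate partition of unity $\chi_j$. For uniformly small $c$ and $w$, perform the moves $c\chi_j(y)(V_j+w)$ with $\chi_j(y)>0$ in succession, starting from $y$. Each starts in $\overline S\cap B_j$ and ends in $S$. So a small multiple of $\sum_j\chi_jV_j$ satisfies \eqref{eq:in} for $\norm{w}<3\gamma$, with some rational $\gamma>0$. Approximate it within $\gamma$ on $\overline S$ by a polynomial field.

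Define the $1$-Lipschitz semialgebraic function
\[
h(x)=\max\bigl\{\gamma c-\norm{x-y-cV(y)}:\ y\in\overline S,\ 0\le c\le1\bigr\},
\]
and let $N\ge\gamma$ bound $\norm{V}$ on $\overline S$. Suppose that the closed $r$-ball around $x$ lies in $S$, and put $\hat c=\min(1,r/N)$. The map $y\mapsto x-\hat cV(y)$ sends this ball into itself, so it has a fixed point by Brouwer's theorem. Hence $h(x)\ge\gamma\hat c$, and $h>0$ on $S$.

Conversely, let $h(x)>0$, with maximizer $(y,c)$. Then $c>0$, and by \eqref{eq:in} the closed $\gamma c$-ball around $x$ lies in $S$. Thus $S=\{h>0\}$. The preceding bound with $r=\gamma c$ also gives
\begin{equation}\label{eq:c}
c\le Nh(x)/\gamma^2,\qquad\text{while}\qquad\norm{x-y}\le2Nc .
\end{equation}

Fix $R$. If $x\in K_R$ and $0<h(x)\le\gamma^2/(4RN^2)$, then $y\in K_{2R}$ by \eqref{eq:c}. Lemma~\ref{lem:viab} gives $v\in F(y)$ and points $y_j=y+t_jv+o(t_j)$ in $\overline S$. The same convex combination of inputs gives $\tilde v\in F(x)$ with $\norm{\tilde v-v}\le L\norm{x-y}$. Use $(y_j,c)$ as a competitor in the maximum defining $h(x+t_j\tilde v)$. This yields
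\[
\Lie_{\tilde v}h(x)\ge-\norm{\tilde v-v}-c\,\norm{\nabla V(y)\,v}.
\]
By \eqref{eq:c}, the right side is at least $-\lambda h(x)$ for a constant $\lambda$ independent of $x$. So $\Cmp_>(h)$ holds.
\end{proof}

\subsection{Incompleteness}\label{app:neg}

We begin with a polynomial test for integer zeros. Complex variables abbreviate pairs of real ones. For $\theta=(\theta_0,\dots,\theta_k)\in\R^{k+1}$ and $\zeta\in\mathbb C^{k+1}$, put
\[
E=\sum_{j=0}^k|\zeta_j-e^{i\theta_j}|^2,\qquad B=2\norm{\zeta-\mathbf 1}^2+2\norm{\theta}^2 .
\]
Then $0\le E\le B$. Only the polynomial $B$ will occur in the constructed systems.

\begin{lemma}[Integrality Test]\label{lem:test}
Given $P\in\Z[\nu_1,\dots,\nu_k]$ of degree at most $d_0\ge1$, one can compute an integer polynomial $A(\nu,\theta,\zeta,w)$, of degree at most $2d_0+4$, with these properties.
\begin{enumerate}
\item[(i)] If $\mathbf n\in\Z^k$ and $P(\mathbf n)=0$, then $A(\mathbf n,2\pi(1,\mathbf n),\mathbf 1,w)>0$ for all small $w\ge0$.
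\item[(ii)] If $w\ge E$ and $A>0$, then $P$ has a zero $\mathbf n\in\Z^k$ with $\norm{\nu-\mathbf n}<1/8$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\varrho=(1+\norm{\nu}^2)^{1/2}$. Compute $C\ge1$ such that $\norm{\nabla P}\le C\varrho^{d_0-1}$ within distance $1$ of any $\nu$. Take an integer $N\ge10$ with $\sqrt{2k/N}<1/(8C)$, and put
\begin{align*}
Z&=w+\norm{\zeta-\mathbf 1}^2+\sum_{j=1}^k(\theta_j-\nu_j\theta_0)^2,\\
A&=1-(\theta_0-6)^2-4P(\nu)^2-N\varrho^{2d_0}Z .
\end{align*}
Claim (i) holds because $|2\pi-6|<1$.

In (ii) we have $Z\ge0$. Hence $|\theta_0-6|<1$, $|P(\nu)|<1/2$ and $\sqrt Z<N^{-1/2}\varrho^{-d_0}$. Also $|e^{i\theta_j}-1|\le\sqrt E+|\zeta_j-1|\le2\sqrt Z$. So there are integers $n_j$ with $|\theta_j-2\pi n_j|\le\pi\sqrt Z<1$, and necessarily $n_0=1$. For $j\ge1$,
\[
2\pi|\nu_j-n_j|\le|\nu_j|\,|2\pi-\theta_0|+|\nu_j\theta_0-\theta_j|+|\theta_j-2\pi n_j|\le2\pi(1+|\nu_j|)\sqrt Z .
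\]
Thus $\mathbf n=(n_1,\dots,n_k)$ satisfies $\norm{\nu-\mathbf n}\le\sqrt{2k/N}\,\varrho^{1-d_0}<1/8$. It follows that $|P(\mathbf n)|<1/2+1/8$, so $P(\mathbf n)=0$.
\end{proof}

Call a condition on $(z,z')$ \emph{extendable} if every pair satisfying it is the initial position and velocity of a $C^1$ curve on $[0,\infty)$ that satisfies it at all times.

\begin{lemma}[Differential Inequality]\label{lem:ext}
Given $P$ as above, one can compute an integer polynomial $H(z,z')$ such that $H\ne0$ is extendable if and only if
\begin{equation}\label{eq:dio}
\forall n_1\in\Z\ \exists n_2,\dots,n_k\in\Z\quad P(n_1,\dots,n_k)=0 .
\end{equation}
The dimension of $z$ depends only on $k$, and the degree of $H$ is bounded in terms of $d_0$.
\end{lemma}
\begin{proof}
Take variables $(a,c,\nu,\theta,\zeta,w)$, where $a,c,w$ are real, and put $\Phi=\sum_j|\zeta_j'-i\theta_j'\zeta_j|^2$. Let $\Omega$ be the conjunction of
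\begin{gather}
c'>1,\qquad64(a')^2<1,\label{eq:o1}\\
w'>w+\Phi\ \vee\ w>B,\label{eq:o2}\\
c^2>0\ \vee\ A>0,\qquad c^2>0\ \vee\ 16(\nu_1-a)^2<9 .\label{eq:o3}
\end{gather}
The gate is at $c=0$. We first show that $\Omega$ is extendable if and only if \eqref{eq:dio} holds.

\emph{Suppose that \eqref{eq:dio} fails at $n_1=m$.} Start with $a=m$, $c=-1$, $\nu=0$, $\theta=0$, $\zeta=\mathbf 1$ and $w=1$. Let $c'=2$ and let all other velocities vanish. This pair satisfies $\Omega$. Suppose that it extends to a curve in $\Omega$. Differentiation gives
\[
E'=2\,\mathrm{Re}\sum_j\overline{(\zeta_j-e^{i\theta_j})}\,(\zeta_j'-i\theta_j'\zeta_j)\le E+\Phi .
\]
Initially $w>E$. At a first time with $w=E$ we would have $w\le B$, so \eqref{eq:o2} would give $(w-E)'>0$. This is impossible at a first zero, and hence $w>E$ always.

By \eqref{eq:o1}, $c$ vanishes before time $1$, and then $|a-m|<1/8$. By \eqref{eq:o3} and Lemma~\ref{lem:test}(ii), $P$ has an integer zero with $|n_1-m|<1/8+3/4+1/8=1$. So $n_1=m$, a contradiction.

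\emph{Suppose that \eqref{eq:dio} holds.} Take any initial pair in $\Omega$, and keep $a'$ and $c'$ constant. Let $T$ be the positive zero of $c$ if there is one, and $T=1$ otherwise. Choose an integer zero $\mathbf n$ of $P$ with $|n_1-a(T)|\le1/2$. Choose $C^1$ curves $\nu,\theta,\zeta$ with the given initial data such that
\[
\theta(T/2)=0,\qquad\nu(T)=\mathbf n,\qquad\theta(T)=2\pi(1,\mathbf n),\qquad\zeta_j=e^{i\theta_j}\ \text{ on }[T/2,\infty).
\]
On $[T/2,\infty)$ put $w=\epsilon e^{2t}$, where $\epsilon>0$ is so small that $A>0$ at time $T$. There $\Phi=0$, so \eqref{eq:o2} holds. Moreover $w>B=0$ at $T/2$.

It remains to define $w$ on $[0,T/2]$, with prescribed values and derivatives at both ends. If $w>B$ initially, take any such $C^1$ function that stays above $B$. Otherwise the first disjunct of \eqref{eq:o2} holds initially. On $[0,T/4]$ solve $w'=w+\Phi+\beta(t)$, where $\beta>0$ is continuous, matches the initial derivative, and is large enough that $w>B$ at $T/4$. Then continue above $B$ as before. Condition \eqref{eq:o3} holds at time $0$ by assumption, at time $T$ by construction, and elsewhere because $c\ne0$. So $\Omega$ is extendable.

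\emph{A single polynomial.} Write $\Omega$ as $\bigwedge_l\bigvee_jp_{lj}>0$. Add variables $y_0$ and $y_{lj}$, let $z$ collect all the variables, and put
\[
H=1-(y_0')^2-\sum_l\Bigl(1-\sum_j(y_{lj}')^2p_{lj}\Bigr)^2 .
\]
Then $H>0$ implies $\Omega$, and every pair in $\Omega$ lifts to one with $H=1$. The sign of $H$ is constant along a curve in $H\ne0$. So if $H\ne0$ is extendable, then so is $\Omega$.

Conversely, let $\Omega$ be extendable. Given a pair with $H>0$, extend its projection to a curve in $\Omega$ and keep $y_0'$ constant. At each time, the vectors $(\lambda_{lj})\ge0$ with
\[
\sum_l\Bigl(1-\sum_j\lambda_{lj}p_{lj}\Bigr)^2<1-(y_0')^2
\]
form a nonempty convex set. Each of them remains admissible at nearby times. A partition of unity on $[0,\infty)$ therefore gives a continuous admissible $\lambda(t)$ with $\lambda_{lj}(0)=y_{lj}'(0)^2$. Integrate $y_{lj}'=\pm\sqrt{\lambda_{lj}}$, with the initial signs.

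Given a pair with $H<0$, keep all velocities except $y_0'$ constant. Then $H=g(t)-(y_0')^2$ for a continuous function $g$. Choose $y_0'$ continuously with $(y_0')^2=y_0'(0)^2+|g(t)-g(0)|$. This keeps $H<0$.
\end{proof}

The curves in Lemma~\ref{lem:ext} may need arbitrarily large speeds and accelerations. The next lemma realizes them with bounded inputs in a bounded set.

\begin{lemma}[Scaling]\label{lem:scale}
Given an integer polynomial $H(z,z')$ with $z\in\R^l$, one can compute an integer polynomial $h$ in the position and velocity of a point mass in $\R^{1+l}$ with the following properties. The set $S=\{h>0\}$ lies in the ball of radius $2$. It is control invariant under accelerations of norm at most $1$ if and only if $H\ne0$ is extendable. The degree of $h$ is bounded in terms of that of $H$.
\end{lemma}
\begin{proof}
Write $\xi=(z,z')$ and $\omega=1+\norm{\xi}^2$. Fix an integer $r>\deg H$, and put $\delta=H^2/(N\omega^r)$. By comparing degrees, one computes an integer $N$ such that everywhere
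\begin{equation}\label{eq:delta}
\delta\omega\le1/6,\qquad\norm{\nabla\delta}\,\norm{\xi}\le1/6 .
\end{equation}
Write the position of the point mass as $(q,p)\in\R\times\R^l$. Where $q\ne0$, put $z=p/q$ and $z'=(qp'-pq')/q^2$. Then $(q,q',\xi)$ are coordinates on this part of the state space. Multiply
\[
q\delta^3-q^2-(q+\delta q')^2
\]
by $(N\omega^r)^3$ and by a sufficiently high even power of $q$. The result is an integer polynomial $h$ in $(q,p,q',p')$ that vanishes at $q=0$. The inequality $h>0$ forces $q>0$ and $\delta>0$. With
\[
X=q/\delta^3,\qquad Y=X+q'/\delta^2,\qquad\Gamma=X-X^2-Y^2,
\]
the displayed expression equals $\delta^6\Gamma$. So $S$ is given by $q\ne0$, $H\ne0$ and $\Gamma>0$.

On $S$ we have $0<X<1$ and $|Y|<1/2$, and hence $q\le\delta$ and $|q'|\le\delta$. By \eqref{eq:delta}, the position $q(1,z)$ and the velocity $q'(1,z)+q(0,z')$ both have norm at most $1$. This proves the bound on $S$.

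Every $\xi$ with $H\ne0$ lifts to $S$, with $(X,Y)=(1/2,0)$. A solution that stays in $S$ forever gives a $C^1$ curve $z=p/q$ with $H\ne0$. So control invariance implies extendability.

For the converse, it suffices to keep each state of $S$ inside $S$ for at least one unit of time, since this can be repeated. We first make $q$ as small as desired, and then follow an extension of $z$.

\emph{Coasting.} Keep $z''=0$, so that $|\delta'|\le1/6$ by \eqref{eq:delta}. Introduce a new time $\sigma$, starting at $0$, by $d\sigma=dt/\delta$. Then $|d\log\delta/d\sigma|\le1/6$. Hence $\sigma=7$ is reached at a finite time $t_1$, and $H\ne0$ until then. Both $t_1$ and $\xi(t_1)$ depend only on $\xi(0)$. Denoting $\sigma$-derivatives by subscripts, we have
\[
X_\sigma=Y-\beta X,\qquad\beta=1+3\delta'\in[1/2,3/2].
\]
The value of $Y_\sigma$ can be prescribed through
\[
q''=\delta\,\bigl(Y_\sigma-X_\sigma+2(Y-X)\delta'\bigr).
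\]
If $\Gamma>0$ and $|Y_\sigma|\le1$, then $|q''|\le4\delta$. The acceleration $q''(1,z)+2q'(0,z')$ then has norm at most $6\delta\omega\le1$, so it is admissible.

\emph{Shrinking.} Given $\epsilon>0$, perform the following moves while coasting. Durations refer to $\sigma$.
\begin{enumerate}
\item Drive $Y$ to $0$ at unit rate, which takes at most $1/2$. During this move
\[
\Gamma_\sigma=(1-2X)(Y-\beta X)+2|Y|\ge|Y|-\beta(\Gamma+Y^2)\ge-\beta\Gamma,
\]
so $\Gamma$ stays positive.
\item Hold $Y=0$ for one unit. Then $0<X<e^{-1/2}<3/4$.
\item Put $Y=-\kappa\sqrt X$, where $\kappa$ rises linearly from $0$ to $1/2$ during one unit and then stays constant. While $X>0$, it decreases, and $Y^2\le X/4<X(1-X)$. The derivative $(\sqrt X)_\sigma=-(\kappa+\beta\sqrt X)/2$ lies in $[-1,0]$, so $|Y_\sigma|\le1$. After the first unit, this derivative is at most $-1/4$. Within five units we can therefore stop at a moment when $0<X<\epsilon$.
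\item Repeat the first move, and hold $Y=0$ until $\sigma=7$. Since $Y\le0$, the value of $X$ keeps decreasing.
\end{enumerate}
The state stays in $S$, and at time $t_1$ it has $Y=0$ and $X<\epsilon$.

\emph{Following.} Extendability gives a $C^1$ curve $z$ on $[t_1,t_1+1]$ that starts from $\xi(t_1)$ and has $H\ne0$. By approximation we may take it to be $C^2$, with the same initial data. It does not depend on $\epsilon$. Follow this curve with $q'=-q/\delta$, that is, with $Y=0$. Then $X$ and the acceleration of $q(1,z)$ are fixed continuous functions of time multiplied by $q(t_1)$. For small enough $\epsilon$ we thus have $0<X<1$ and acceleration of norm at most $1$ on the whole interval.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:neg})]
(a) By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, every recursively enumerable relation on the integers is Diophantine. So there is a fixed integer polynomial $P(e,n_1,\dots,n_k)$ that has a zero in $n_2,\dots,n_k\in\Z$ exactly when $n_1<0$ or Turing machine $e$ halts on input $n_1$. For $P(e,\cdot)$, statement \eqref{eq:dio} says that machine $e$ halts on all inputs, which is a $\Pi^0_2$-complete property. Lemmas~\ref{lem:ext} and~\ref{lem:scale} reduce it to our problem, in fixed dimension and bounded degree.

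For membership in $\Pi^0_2$, note that boundedness is decidable. A bounded set $h>0$ is control invariant if and only if for every integer $j\ge1$ there is an integer $m\ge1$ with the following property: from each state with $h\ge1/j$, some input that is constant on each of $m$ equal parts of $[0,1]$ keeps $h>0$ on $[0,1]$. Sufficiency follows by repetition. For necessity, approximate a safe input by such a step function. It remains safe from nearby states, and $\{h\ge1/j\}$ is compact, so a common multiple of finitely many values of $m$ works. For fixed $j$ and $m$ the property is an \FOL{} sentence, because the solutions are piecewise polynomial.

(b) Write the point mass as $x'=f_0(x,u)$, and let $h$ come from the reduction in (a). Compute an integer $L\ge1$ bounding $|\nabla h\cdot f_0|$ for $\norm{x}\le2$ and $\norm{u}\le1$. Add inputs $v\in\{(1,-2),(-2,1),(0,0)\}$ and $\iota\in\{0,1\}$. Consider the fixed system
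\[
x'=\iota f_0(x,u),\qquad(y_1,y_2)'=v,\qquad y_3'=(1-\iota)(y_1+y_2)
\]
and the compact set
\[
S\equiv\norm{x}\le2\wedge y_1\ge0\wedge y_2\ge0\wedge y_3=0\wedge L(y_1+y_2)\le h(x).
\]
Since $S$ is bounded, $\Keep(S)$ says that each of its states has arbitrarily long runs in $S$.

A segment in direction $(1,-2)$ or $(-2,1)$ cannot reach the origin from within the nonnegative quadrant. So a run in $S$ that starts with $y_1+y_2>0$ preserves this inequality. It must then use $\iota=1$ on every piece of positive duration, and it keeps $h>0$. Every $x$ with $h(x)>0$ has a lift to $S$ with $y_1+y_2>0$. Hence $\Keep(S)$ implies that $h>0$ is control invariant.

Conversely, let $h>0$ be control invariant. A state of $S$ with $y_1=y_2=0$ is held by $v=0$ and $\iota=0$. From any other state of $S$, Lemma~\ref{lem:adequate} gives a run for $x$ of the desired length, on which $h\ge m$ for some $m>0$. Use $\iota=1$, and move $(y_1,y_2)$ back and forth between the axes with the two nonzero values of $v$. Then $L(y_1+y_2)$ falls at rate $L$, at least as fast as $h$. Each full crossing halves it. After finitely many crossings it is at most $m$, and we switch to $v=0$. So $\Keep(S)$ is valid.

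(c) Given an integer polynomial $P$, take $A$ from Lemma~\ref{lem:test}. The state is $(y,\nu,\theta,\zeta,w,\beta)$, where $\nu$, $w$ and $\beta\in\R^{k+1}$ are constant, and
\begin{gather*}
\theta'=u^2(\beta-\theta),\qquad\zeta_j'=iu^2(\beta_j-\theta_j)\zeta_j,\\
y'=-u^2A-(1-u^2)(w-B)\norm{\beta-\theta}^2 .
\end{gather*}
All solutions are global, and $E$ is constant along them.

Suppose that $P$ has no integer zero. If $w\le B$ initially, then $u=0$ gives $y'\ge0$ forever. Otherwise $w>E$ forever, so $A\le0$ by Lemma~\ref{lem:test}(ii), and $u=1$ gives $y'\ge0$. The formula is valid.

Suppose instead that $P(\mathbf n)=0$ for some $\mathbf n\in\Z^k$. Start with $y=1$, $\nu=\mathbf n$, $\theta=0$, $\zeta=\mathbf 1$, $\beta=2\pi(1,\mathbf n)$, and $w>0$ as small as Lemma~\ref{lem:test}(i) requires. For $u=0$, the derivative $y'$ is the negative constant $-w\norm{\beta}^2$. For $u\ne0$, we have $\theta\to\beta$ and $\zeta\to\mathbf 1$, so $y'\to-u^2A(\mathbf n,\beta,\mathbf 1,w)<0$. Every constant input therefore drives $y$ below $0$.

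Thus the formula is valid exactly when $P$ has no integer zero, which is a $\Pi^0_1$-complete property \cite{Mat}. Finally, no $\Pi^0_1$-hard set is recursively enumerable, and this applies to all three parts.
\end{proof}

\end{document}
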